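\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\none}{n_{\mathrm{one}}}
\newcommand{\nfix}{n_{\mathrm{fix}}}
\newcommand{\nseq}{n_{\mathrm{seq}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Near-optimal behavior policy design for best-policy selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
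This article studies how many samples are needed to select an $\eps$-optimal policy, with probability $1-\delta$, among $N$ target policies in a bandit with $K$ actions. We give a bound for a single behavior policy in terms of a smoothed Gaussian width of the target set. It improves the clustered KL-barycenter bound of Weissmann et al.\ and the bounds known from experimental design. For every target set, it is optimal among all non-adaptive designs up to a logarithmic factor in the accuracy, and up to constants once the sample complexity exceeds $K\log K$. We then determine how much any sequential method can gain. Up to constant factors in sample size and accuracy, the largest possible gain is $1+\min\{\sqrt{K/L},(\log N)/L\}$, where $L=\log(e/\delta)$. It is attained by eliminating clusters of policies.
\end{abstract}

{\bf Keywords:} stochastic bandit, policy selection, importance sampling, Gaussian width, adaptivity.

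\section{Introduction}
Importance sampling (IS) allows one dataset to serve many purposes. In a bandit, samples drawn from a behavior policy can be reweighted to evaluate a whole set $\Pi=\{\pi_1,\dots,\pi_N\}$ of target policies, and hence to select a good one. The cost depends on the behavior policy. \citet{W25} split $\Pi$ into $M$ clusters and sample from the KL-barycenter, that is, the arithmetic mean, of each cluster. Their main result (Theorem~5.4) states that
\begin{equation}\label{eq:source}
n\ \ge\ \frac{2MR_*^2\sigma_{\mathrm c}^2}{\eps^2}\log\frac{2+N+M+(M-1)(N_1+1)}{\delta}
\end{equation}
samples give regret below $\eps$ with probability $1-\delta$, provided that $\eps$ is smaller than the gap between the best cluster and the others. Here $R_*$ is the scale of the rewards, $\sigma_{\mathrm c}\ge1$ is the largest importance weight within a cluster, and $N_1$ is the size of the best cluster. They also propose sequential elimination of clusters as a direction for future work. This leads to two questions.
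\begin{center}
\emph{Q1: Which quantity should replace \eqref{eq:source} for a given target set?\\
Q2: How much can be saved by adapting the behavior policy to the observed rewards?}
\end{center}

We answer Q1 with a quantity $\Gamma(\eps,\delta)$, defined in \eqref{eq:Gamma} below. For $R_*=1$, one behavior policy and $O(\Gamma)$ samples suffice (Theorem~\ref{th:upper}), and for every clustering
\[
\Gamma(\eps,\delta)\le 2M\sigma_{\mathrm c}\log(eN/\delta)/\eps^2 .
\]
No gap is assumed, and the rewards need only a second moment. Unlike the bounds known from experimental design, $\Gamma$ contains neither a union bound over the policies nor an additive term in the number of actions. A lower bound for every target set and every accuracy shows that $\Gamma$ is nearly optimal among non-adaptive designs (Theorem~\ref{th:fixed}).

For Q2, \citet{MXJ26} recently showed that adaptivity can give a polynomial gain in linear bandits. We determine the largest possible gain for policy selection as a function of the number of actions, the number of policies and the confidence (Theorems~\ref{th:seq} and~\ref{th:sharp}). With $K$ actions and constant confidence, it is of order $\min\{\sqrt K,\log N\}$.

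\paragraph{Outline.}
Section~\ref{sec:approach} defines the problem, the quantity $\Gamma$ and the algorithm. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:single} treats non-adaptive designs and Section~\ref{sec:seq} sequential ones. The longer proofs are in the appendix.

\section{Formal setting and approach}\label{sec:approach}

\paragraph{Best-policy selection.}
There are $K\ge2$ actions. Action $a$ yields independent rewards $R(a)$ with mean $Q(a)$, and we assume only that
\begin{equation}\label{eq:class}
\E[R(a)^2]\le R_*^2\qquad\text{for all }a.
\end{equation}
The use of Hoeffding's inequality behind \eqref{eq:source} requires control of the rewards themselves, and not only of their fluctuations. Condition \eqref{eq:class} covers rewards in $[0,R_*]$. After changing $R_*$ by a constant factor, it also covers subgaussian noise around bounded means. We take $R_*=1$; in general, replace $\eps$ by $\eps/R_*$.

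A policy is a probability vector $\pi\in\R^K$, with value $v(\pi)=\ip{\pi}{Q}$. The regret of $\widehat\pi\in\Pi$ is $\mathcal R(\widehat\pi)=\max_{\pi\in\Pi}v(\pi)-v(\widehat\pi)$. A procedure with budget $n\ge1$ observes action-reward pairs $(A_t,R_t)_{t\le n}$ and returns $\widehat\pi\in\Pi$. It may be randomized. It is \emph{$(\eps,\delta)$-correct} if $\Pp(\mathcal R(\widehat\pi)\le\eps)\ge1-\delta$ for every bandit satisfying \eqref{eq:class}. We denote the smallest budget of such a procedure by
\begin{itemize}
\item $\none(\eps,\delta)$ if the $A_t$ must be iid draws from one behavior policy;
\item $\nfix(\eps,\delta)$ if they must be independent draws from a prescribed sequence of behavior policies (a \emph{fixed design}, such as the clustered one);
\item $\nseq(\eps,\delta)$ if $A_t$ may depend on all earlier observations.
\end{itemize}
Thus $\nseq\le\nfix\le\none$. Throughout, $L=\log(e/\delta)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

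\paragraph{Smoothed Gaussian width.}
For weights $x\in(0,\infty)^K$, write
\[
|y|_x^2=\sum_a x_ay_a^2,\qquad |y|_{1/x}^2=\sum_a y_a^2/x_a,
\]
and let $\xi^x$ have independent coordinates $\xi^x_a\sim\mathcal N(0,1/x_a)$. An \emph{$\alpha$-surrogate} of $\Pi$ is a family $y=(y_\pi)_{\pi\in\Pi}$ in $\R^K$ with $\|y_\pi-\pi\|_1\le\alpha$ for all $\pi$. Since $\|Q\|_\infty\le1$, replacing $\pi$ by $y_\pi$ changes its value by at most $\alpha$. For a strictly positive behavior policy $\mu$, set
\[
W(\mu,y)=\E\max_{\pi}\ip{y_\pi}{\xi^\mu},\qquad D(\mu,y)=\max_{\pi,\pi'}|y_\pi-y_{\pi'}|_{1/\mu}.
\]
Let $w_\alpha$ and $\rho_\alpha$ be the infima of $W$ and $D$, respectively, over all such $\mu$ and all $\alpha$-surrogates $y$. Our complexity measure is
\begin{equation}\label{eq:Gamma}
\Gamma(\eps,\delta)=\frac{w_{\eps/8}^2+\rho_{\eps/8}^2\,L}{\eps^2}.
\end{equation}
It does not depend on the bandit, and it is nonincreasing in $\eps$.

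\paragraph{Chained importance sampling.}
Given $n$ samples from $\mu$, we estimate $\ip{f}{Q}$, for $f\in\R^K$ and $u>0$, by
\[
\Psi_u(f)=\frac1n\sum_{t=1}^n\Big[\frac{f(A_t)}{\mu(A_t)}R_t\Big]_B,\qquad B=|f|_{1/\mu}\sqrt{n/u},
\]
where $[\cdot]_B$ clips to $[-B,B]$. We apply this estimator to differences of nearby policies. By the majorizing measure theorem \citep[Theorem~2.4.1]{T14}, for every pair $(\mu_1,y)$ there are maps $p_s:\Pi\to\Pi$, $s\ge0$, with $|p_s(\Pi)|\le2^{2^s}$ and
\begin{equation}\label{eq:mm}
\max_\pi\sum_{s\ge0}2^{s/2}\,|y_\pi-y_{p_s(\pi)}|_{1/\mu_1}\le C\,W(\mu_1,y).
\end{equation}
We take $p_s$ to be the identity once $2^{2^s}\ge N$, so that the sum in Algorithm~\ref{alg} is finite. These maps cluster $\Pi$ at all resolutions, but all clusters share the same data.

\begin{algorithm}[H]
\caption{Best-policy selection by chained importance sampling}\label{alg}
\begin{algorithmic}[1]
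\Require Behavior policies $\mu_1,\mu_2$, surrogates $y,z$, sample size $n$, confidence $\delta$
\State Choose maps $p_s$ satisfying \eqref{eq:mm}. Put $s_0=\lceil\log_2L\rceil$ and $u_s=4\cdot2^s$.
\State Draw $n$ iid samples from $\mu=(\mu_1+\mu_2)/2$.
\State For each $\pi\in\Pi$, compute
\[
\widehat v(\pi)=\Psi_{u_{s_0}}\big(z_{p_{s_0}(\pi)}-z_{\pi_1}\big)+\sum_{s>s_0}\Psi_{u_s}\big(y_{p_s(\pi)}-y_{p_{s-1}(\pi)}\big).
\]
\State Return $\widehat\pi\in\argmax_\pi\widehat v(\pi)$.
\end{algorithmic}
\end{algorithm}

\section{Related Work}\label{sec:related}

\paragraph{Evaluation of many policies.}
Besides \citet{W25}, shared sampling distributions have been studied in MDPs by \citet{DGM23} and in linear contextual bandits by \citet{DCP26}. For cumulative regret, \citet{MS09} measure the size of $\Pi$ by $S=\sum_a\max_\pi\pi(a)$, and \citet{E24} refine this to a chi-squared capacity. Their upper bounds carry a factor $\log N$. For a single policy or contrast, the trade-off between $\ell_1$ bias and variance appears in \citet{MZJW22} and \citet{S26}. The underlying duality is classical \citep{D94}.

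\paragraph{Experimental design.}
Policy selection is a transductive linear bandit \citep{F19}. The robust estimator of \citet{CKJ21}, without regularization, and the Gaussian width design of \citet{KS20} give sample sizes of order
\begin{equation}\label{eq:known}
\frac{\rho_0^2\log(eN/\delta)}{\eps^2}\qquad\text{and}\qquad K+\frac{w_0^2+\rho_0^2L}{\eps^2},
\end{equation}
respectively. The closest work is that of \citet{MXJ26}. For linear bandits with Gaussian noise and unbounded parameter, they show that the unsmoothed width is optimal among fixed designs. Our lower bound for $n\ge K\log K$ is the analogue of theirs. For smaller $n$, and in particular when most actions are never sampled, their Gaussian prior does not respect the bound on the means, and we need a different argument. They also obtain a polynomial gain from adaptivity by estimating the optimal value of each block of arms before searching within one block; see \citet{KBV20} for earlier work on estimating optimal values. Our example in Section~\ref{sec:elim} takes this idea from them. Their norm estimator observes linear combinations of coordinates, which are not available here.

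\paragraph{Techniques.}
Clipping in IS is standard \citep{I08}. The combination of robust mean estimates with generic chaining is due to \citet{BM25}, and our upper bound applies it to surrogates of the target set. The lower bounds use the information bound on selection bias of \citet{RZ16}, a variance comparison in the manner of \citet{Wh85}, and the theorem of \citet{BL14}. For the link between Gaussian suprema, couplings and the convex order, see \citet{vH25}. The elimination procedure combines median elimination \citep{EMM06} with multilevel Monte Carlo \citep{G15}.

\section{Policy selection with a single behavior policy}\label{sec:single}

\subsection{Regret upper bound}
Our first result replaces \eqref{eq:source}. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{th:upper}
There is a universal constant $C_0$ with the following property. Let $\eps>0$, $\delta\in(0,1)$, and let $n\ge C_0\Gamma(\eps,\delta)$ be a positive integer. Choose $\mu_1,\mu_2$ and $\eps/8$-surrogates $y,z$ with
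\[
W(\mu_1,y)^2+D(\mu_2,z)^2L\le 2n\eps^2/C_0,
\]
which is possible by \eqref{eq:Gamma}. Then Algorithm~\ref{alg} satisfies $\Pp(\mathcal R(\widehat\pi)<\eps)\ge1-\delta$. In particular, $\none(\eps,\delta)\le1+C_0\Gamma(\eps,\delta)$.
\end{theorem}

Up to a universal constant, this is never worse than \eqref{eq:source} or either bound in \eqref{eq:known}. For the second bound in \eqref{eq:known} this is clear from the definition. The other two comparisons are as follows.

\begin{proposition}\label{prop:compare}
We have $w_\alpha^2\le2\rho_\alpha^2\log N$ for all $\alpha\ge0$. Moreover, for every clustering of $\Pi$,
\[
\Gamma(\eps,\delta)\le\frac{2S\log(eN/\delta)}{\eps^2},\qquad S=\sum_a\max_\pi\pi(a)\le M\sigma_{\mathrm c}.
\]
\end{proposition}
\begin{proof}
The expected maximum of $N$ centered Gaussians with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log N}$. Applied to $\ip{y_\pi-y_{\pi_1}}{\xi^\mu}$, this gives the first claim. Next take $y_\pi=\pi$ and $\mu(a)=\max_\pi\pi(a)/S$, giving vanishing mass to unused actions. Then $|\pi|_{1/\mu}^2\le S$, so $w_0^2\le2S\log N$ and $\rho_0^2\le2S$. Finally, each policy is bounded coordinatewise by $\sigma_{\mathrm c}$ times the barycenter of its cluster. Summing over actions and clusters gives $S\le M\sigma_{\mathrm c}$.
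\end{proof}

The improvement over all three bounds can be arbitrarily large.

\begin{example}
Let $K$ be even, and let $\Pi$ consist of the uniform distributions on the $K$ cyclic intervals of length $K/2$. Take $\mu$ uniform and $y_\pi=\pi$. Then $D\le2$. A sum over a cyclic interval is a signed sum of at most three partial sums, so Doob's inequality gives $W\le12$. Hence $\Gamma\le(144+4L)/\eps^2$ for every $K$. In contrast, since $\rho_0\ge2$, each bound in \eqref{eq:source} and \eqref{eq:known} tends to infinity with $K$.
\end{example}

\citet{W25} ask whether several behavior policies can be more efficient than one. With a free choice of estimator, they essentially cannot.

\begin{proposition}\label{prop:one}
For $\eps>0$ and $\delta<1/2$, we have $\none(2\eps,2\delta)\le2\,\nfix(\eps,\delta)+L$.
\end{proposition}
\begin{proof}
Take a correct procedure with fixed design $\mu^1,\dots,\mu^n$. Draw $T\sim\mathrm{Poisson}(n)$ samples from $\frac1n\sum_t\mu^t$. Give a sample with action $a$ the label $t$ with probability proportional to $\mu^t(a)$. Independently for each $t$, label $t$ then receives $\mathrm{Poisson}(1)$ samples from $\mu^t$. In round $t$, pass the first of these to the procedure. If there is none, pass an action drawn from $\mu^t$ with reward $0$.

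This simulates the bandit whose rewards are replaced by $0$ with probability $1/e$. That bandit satisfies \eqref{eq:class} and has means $(1-1/e)Q$. So the true regret is at most $2\eps$ with probability $1-\delta$. Finally, $\Pp(T>2n+L)\le e^{(e-1)n-2n-L}\le\delta$, and on this event we return an arbitrary policy.
\end{proof}

\subsection{Lower bound}
The next theorem holds for every target set, and for every estimator used with the design.

\begin{theorem}\label{th:fixed}
Let $\eps>0$, $\delta\le1/8$ and $n=\nfix(\eps,\delta)$. Then
\[
\Gamma\big(C\eps\log(en),\delta\big)\le Cn.
\]
If $n\ge K\log K$, then $\Gamma(C\eps,\delta)\le Cn$.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. By duality, a large smoothed width yields a prior on bounded mean vectors whose expected optimal value is large. We then use the procedure to replace this prior by a conditional mean. Each such step loses at most $2\eps$ of optimal value and roughly halves a weighted second moment. After $O(\log n)$ steps, the optimal value that remains is $O(\eps)$.

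All lower bounds in this article use only rewards in $\{-1,1\}$. They therefore also hold for bounded or subgaussian rewards.

\section{Policy selection with sequential behavior policies}\label{sec:seq}

\subsection{Lower bound for sequential procedures}
Define
\[
G(K,N,\delta)=1+\min\Big\{\sqrt{\frac KL},\ \frac{\log N}{L}\Big\}.
\]

\begin{theorem}\label{th:seq}
For every target set, $\eps>0$ and $\delta\le1/8$,
\[
\Gamma(C\eps,\delta)\le C\,G(K,N,\delta)\,\nseq(\eps,\delta).
\]
Consequently, $\none(C\eps,\delta)\le C\,G(K,N,\delta)\,\nseq(\eps,\delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:seq}. If in addition $\delta\le\max\{1/N,e^{-K}\}$, then $G\le2$. In that range, Algorithm~\ref{alg} is optimal among \emph{all} procedures for every target set, up to constants in sample size and accuracy.

\subsection{Sequential elimination of clusters}\label{sec:elim}
Take one action $a_0$ and $M$ further blocks of $d$ actions each. For a subset $J$ of a block, let $\pi_J$ put mass $1/d$ on each action in $J$ and the remaining mass on $a_0$. Let $\Pi^{M,d}$ be the set of these policies, with one cluster for each block. The best value in cluster $j$ is $Q(a_0)+V_j$, where
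\[
V_j=\frac1d\sum_{a\in\text{block }j}\big(Q(a)-Q(a_0)\big)_+ .
\]
Estimating $V_j$ is far cheaper than finding a policy that attains it. A sequential procedure has to find such a policy in one cluster only, while a fixed design must be able to do so in each.

\begin{proposition}\label{prop:elim}
Let $\eps\le1/16$, $\delta\le1/8$ and $\Lambda=\log(2\min\{d,1/\eps\})$. For the target set $\Pi^{M,d}$,
\[
\nseq(\eps,\delta)\le C\,\frac{ML\Lambda^2+d}{\eps^2},\qquad \nfix(\eps,\delta)\ge c\,\frac{Md}{\eps^2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:elim}. It follows that the factor $G$ cannot be improved, whatever constant is allowed in the accuracy.

\begin{theorem}\label{th:sharp}
For each $A\ge1$ there is $c_A>0$ with the following property. For all $K,N\ge2$, $\delta\le1/8$ and $\eps\le1/(16A)$, some set of at most $N$ policies on at most $K$ actions satisfies
\[
\nfix(A\eps,\delta)\ge c_A\,G(K,N,\delta)\,\nseq(\eps,\delta).
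\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The set in this theorem depends on $\eps$, but almost the same gain is possible with one set for all $\eps\le1/16$. For $\delta=1/8$ and $M=\lceil d/\log^2(2d)\rceil$, Proposition~\ref{prop:elim} gives $\nfix/\nseq\ge c\sqrt K/\log K$, where $K=Md+1$.

\section{Conclusion}
One behavior policy, combined with chained importance sampling, selects a good target policy from $O(1+\Gamma)$ samples. Fixed designs with more behavior policies cannot do substantially better. Sequential designs gain at most the factor $G$, and cluster elimination attains this factor.

Two points remain open. We do not know whether the logarithm in Theorem~\ref{th:fixed} is necessary when $n<K\log K$. Also, our results concern sample complexity only: we have not optimized the constants, and we do not claim an efficient method for minimizing $W$.

\appendix

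\section{Proofs of Section~\ref{sec:single}}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}
\begin{proof}
Fix $f\ne0$ and put $\sigma=|f|_{1/\mu}$. The variable $f(A_t)R_t/\mu(A_t)$ has mean $\ip fQ$ and second moment at most $\sigma^2$. Clipping changes its mean by at most $\sigma^2/B$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bern}
|\Psi_u(f)-\ip fQ|\le\frac{\sigma^2}B+\sigma\sqrt{\frac{2u}n}+\frac{4Bu}{3n}\le4\sigma\sqrt{\frac un}.
\end{equation}
For $f=0$ the error is zero. At level $s$, the algorithm uses at most $2^{2^{s+1}}$ vectors $f$. Since $2^{s_0}\ge L\ge1$,
\[
\sum_{s\ge s_0}2\cdot2^{2^{s+1}}e^{-4\cdot2^s}\le2\sum_{k\ge1}e^{-2kL}\le\delta.
\]
So \eqref{eq:bern} holds for all these vectors with probability at least $1-\delta$. We work on this event.

The vectors used for $\pi$ add up to $f_\pi=y_\pi+z_{p_{s_0}(\pi)}-y_{p_{s_0}(\pi)}-z_{\pi_1}$. We have $|\cdot|_{1/\mu}\le\sqrt2\,|\cdot|_{1/\mu_i}$ for $i=1,2$, and $2^{s_0}\le2L$. The triangle inequality and \eqref{eq:mm} therefore give
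\[
|\widehat v(\pi)-\ip{f_\pi}Q|\le\frac{C}{\sqrt n}\Big(D(\mu_2,z)\sqrt L+W(\mu_1,y)\Big)<\frac\eps8
\]
if $C_0$ is large enough. Also $\|f_\pi-(\pi-z_{\pi_1})\|_1\le3\eps/8$. Hence $\widehat v(\pi)+\ip{z_{\pi_1}}Q$ differs from $v(\pi)$ by less than $\eps/2$ for every $\pi$. The shift $\ip{z_{\pi_1}}Q$ does not depend on $\pi$, so $\mathcal R(\widehat\pi)<\eps$.
\end{proof}

\subsection{Tools for the lower bounds}\label{app:tools}
Fix an $(\eps,\delta)$-correct procedure with budget $n$ and $\delta\le1/8$. It may be sequential. Write
\[
h(\theta)=\max_{\pi\in\Pi}\ip\pi\theta,\qquad\osc(\theta)=h(\theta)+h(-\theta).
\]
For $\theta\in[-1,1]^K$, let $\Pp_\theta$ be the law of the run when rewards lie in $\{-1,1\}$ and $Q=\theta/2$. We say that the run \emph{succeeds} if $h(\theta)-\ip{\widehat\pi}\theta\le2\eps$. For each $\theta$, it fails with probability at most $\delta$. Bounding the KL divergence by the chi-squared divergence gives
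\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\text{sign with mean }s/2\ \big\|\ \text{sign with mean }s'/2\big)\le(s-s')^2/3,\qquad s,s'\in[-1,1].
\end{equation}
Let $N_a$ be the number of times $a$ is played, and put
\[
\nu_a=\E_0[N_a]/n,\qquad\mu_a=\tfrac12(\nu_a+1/K).
\]
We use the following consequence of the minimax theorem twice. If $\mathcal B,\mathcal C$ are compact convex sets with a common point, then
\begin{equation}\label{eq:infconv}
\max_{b\in\mathcal B\cap\mathcal C}\ip fb=\inf_y\Big\{\max_{b\in\mathcal B}\ip yb+\max_{b\in\mathcal C}\ip{f-y}b\Big\}.
\end{equation}

\begin{lemma}\label{lem:two}
We have $\rho_{4\eps}\le24\eps\sqrt{n/L}$. Moreover, if $x\ge m\mu$ coordinatewise with $m>0$, then every centered random vector $\vartheta\in[-1,1]^K$ satisfies
\begin{equation}\label{eq:small}
\E h(\vartheta)\le4\eps+12\eps\sqrt{\frac{n\,\E|\vartheta|_x^2}{Lm}}.
\end{equation}
\end{lemma}
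\begin{proof}
Let $\tau=\frac13\sqrt{L/n}$, and take $u\in[-1,1]^K$ with $|u|_\mu\le\tau$. By \eqref{eq:kl} and the chain rule, $\mathrm{KL}(\Pp_0\|\Pp_{\pm u})\le\frac{2n}3\tau^2<L/9$.

Suppose that $\osc(u)>4\eps$. Then no output succeeds for both $u$ and $-u$. For one of the two signs, the failure event thus has probability at least $1/2$ under $\Pp_0$ and at most $\delta$ under $\Pp_{\pm u}$. By data processing, the divergence is at least $\frac12\log\frac1{4\delta}\ge L/9$, a contradiction. So $\ip{\pi-\pi_1}u\le\osc(u)\le4\eps$ for all such $u$ and all $\pi$.

Apply \eqref{eq:infconv} to the ellipsoid $\{|u|_\mu\le\tau\}$ and the cube. The infimum is attained by coercivity, so for each $\pi$ there is $z_\pi$ with
\[
\tau|z_\pi-\pi_1|_{1/\mu}+\|\pi-z_\pi\|_1\le4\eps.
\]
Thus $z$ is a $4\eps$-surrogate with $|z_\pi-\pi_1|_{1/\mu}\le12\eps\sqrt{n/L}$, which proves the first claim. By Cauchy--Schwarz, $h(\vartheta)-\ip{\pi_1}\vartheta\le4\eps+12\eps\sqrt{n/L}\,|\vartheta|_\mu$. Taking expectations gives \eqref{eq:small}.
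\end{proof}

Call a random vector $\theta$ an \emph{$x$-prior} if it takes finitely many values in $[-1,1]^K$ and
\[
\E e^{\ip y\theta}\le\exp\big(|y|_{1/x}^2/2\big)\qquad\text{for all }y\in\R^K.
\]
An $x$-prior is centered. By Jensen's inequality, its conditional mean given a finitely valued variable is again an $x$-prior. We write $I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{lem:info}
Draw an $x$-prior $\theta$ and run the procedure under $\Pp_\theta$. Let $\mathcal F_t$ be generated by the internal randomness, the first $t-1$ observations and $A_t$. Then, for every finitely valued random variable $Z$,
\[
\E\big|\E[\theta\mid Z]\big|_x^2\le2I(\theta;Z),\qquad\text{and}\qquad I(\theta;\widehat\pi)\le\frac13\sum_{t=1}^n\E\Var(\theta_{A_t}\mid\mathcal F_t).
\]
\end{lemma}
\begin{proof}
Let $\bar\theta=\E[\theta\mid Z]$. By the Donsker--Varadhan inequality, the divergence of the posterior given $Z$ from the prior is at least $\sup_y\{\ip y{\bar\theta}-|y|_{1/x}^2/2\}=|\bar\theta|_x^2/2$. Averaging gives the first bound. Data processing and the chain rule give $I(\theta;\widehat\pi)\le\sum_tI(\theta;R_t\mid\mathcal F_t)$. Now apply \eqref{eq:kl} with $s=\theta_{A_t}$ and $s'=\E[\theta_{A_t}\mid\mathcal F_t]$.
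\end{proof}

Priors are connected to $\Gamma$ through the quantity
\[
U(x)=\inf_{(y_\pi)}\Big\{\E\max_\pi\ip{y_\pi}{\xi^x}+\max_\pi\|\pi-y_\pi\|_1\Big\}.
\]
Both terms are nonnegative. So if $U(x)<\alpha$, normalizing $x$ gives $w_\alpha^2\le\alpha^2\sum_ax_a$. Together with Lemma~\ref{lem:two}, this shows that
\begin{equation}\label{eq:reduce}
U(x)<\alpha\ \text{ and }\ \alpha\ge4\eps\qquad\Longrightarrow\qquad\Gamma(8\alpha,\delta)\le n+\sum_ax_a.
\end{equation}
We bound $U(x)$ by means of two priors.

\begin{lemma}[Dual prior]\label{lem:dual}
For every $x\in(0,\infty)^K$ there is an $x$-prior $\theta$ with $\E h(\theta)\ge U(x)/2$ and $\E\osc(\theta)\le2U(x)$.
\end{lemma}
\begin{proof}
Write $\xi=\xi^x$. Let $\mathcal B$ be the set of families $b_\pi=\E[\xi\,\phi_\pi(\xi)]$, where $\phi$ is a measurable map from $\R^K$ to the probability vectors on $\Pi$. These maps form a convex, weakly compact subset of $L^2$. Hence $\mathcal B$ is convex and compact. It contains $0$, and its support function is $y\mapsto\E\max_\pi\ip{y_\pi}\xi$. The set $\mathcal C=\{b:\sum_\pi\|b_\pi\|_\infty\le1\}$ has support function $y\mapsto\max_\pi\|y_\pi\|_1$. By \eqref{eq:infconv}, some $b\in\mathcal B\cap\mathcal C$ satisfies $\sum_\pi\ip\pi{b_\pi}=U(x)$.

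Let $\phi$ represent $b$, put $q_\pi=\E\phi_\pi(\xi)$, and choose a probability vector $\lambda$ with $\lambda_\pi\ge\|b_\pi\|_\infty$. Define
\[
\theta=\frac{b_\pi}{q_\pi+\lambda_\pi}\quad\text{with probability }\frac{q_\pi+\lambda_\pi}2,
\]
omitting indices of probability zero. Then $\|\theta\|_\infty\le1$ and $\E h(\theta)\ge\frac12\sum_\pi\ip\pi{b_\pi}=U(x)/2$. For convex $F$, Jensen's inequality gives
\[
(q_\pi+\lambda_\pi)\,F\Big(\frac{b_\pi}{q_\pi+\lambda_\pi}\Big)\le\E[\phi_\pi(\xi)F(\xi)]+\lambda_\pi F(0).
\]
Summing over $\pi$ yields $\E F(\theta)\le\frac12(\E F(\xi)+F(0))\le\E F(\xi)$. Exponential $F$ shows that $\theta$ is an $x$-prior. Finally, since $\xi$ is symmetric, every family $y$ satisfies
\[
\E h(\pm\theta)\le\max_\pi\|\pi-y_\pi\|_1+\E\max_\pi\ip{y_\pi}{\pm\theta}\le\max_\pi\|\pi-y_\pi\|_1+\E\max_\pi\ip{y_\pi}\xi.
\]
Hence $\E\osc(\theta)\le2U(x)$.
\end{proof}

\begin{lemma}[Binomial prior]\label{lem:binom}
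Let $x$ have positive integer entries. Let $\beta^x_a$ be the average of $x_a$ fair signs, all signs being independent. Then $\beta^x$ is a symmetric $x$-prior and $U(x)\le C\,\E h(\beta^x)$. Under this prior, $\Var(\theta_a\mid\mathcal F_t)\le1/x_a$ for all $a$ and $t$.
\end{lemma}
\begin{proof}
The first claim follows from $\cosh s\le e^{s^2/2}$.

For the second, we use Theorem~1.1 of \citet{BL14}. It states that if $T\subset\ell_2$ and $b=\E\sup_{t\in T}\sum_it_i\epsilon_i<\infty$ for independent fair signs $\epsilon_i$, then $T\subset T'+T''$ with
\[
\sup_{t\in T'}\|t\|_1\le Cb,\qquad\E\sup_{t\in T''}\sum_it_ig_i\le Cb,
\]
where the $g_i$ are independent standard Gaussians. Apply it to the vectors $t_\pi(a,i)=\pi(a)/x_a$, $i\le x_a$, for which $b=\E h(\beta^x)$. Write $t_\pi=t'_\pi+t''_\pi$ and set $y_\pi(a)=\sum_it''_\pi(a,i)$. Then $\|\pi-y_\pi\|_1\le Cb$. Realize $\xi^x_a$ as the average of the $g_{a,i}$. Then $\ip{y_\pi}{\xi^x}=\E[\ip{t''_\pi}g\mid\xi^x]$, so Jensen's inequality gives $\E\max_\pi\ip{y_\pi}{\xi^x}\le Cb$.

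For the third claim, note that the likelihood factorizes over the actions. The factor of action $a$ has the form $(1+\theta_a/2)^k(1-\theta_a/2)^l$, which is positive and log-concave. Let $f$ be the posterior mass function of the number of positive signs of $a$. Let $f'$ be the binomial mass function on $\{0,\dots,x_a\}$ with the same mean. Then $\log(f/f')$ is concave, so $\{f\ge f'\}$ is a nonempty integer interval $[j_1,j_2]$. Consequently,
\[
\sum_j(j-j_1)(j-j_2)\big(f(j)-f'(j)\big)\le0.
\]
The masses and means agree, so the variance of $f$ is at most that of $f'$, and hence at most $x_a/4$. Rescaling proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fixed}}\label{app:fixed}
\begin{proof}
We use Appendix~\ref{app:tools} for a fixed design. The actions are now independent of the bandit.

\emph{General $n$.} Put $x=4n\mu$. Let $\theta$ be any $x$-prior, and run the procedure under $\Pp_\theta$. By Lemma~\ref{lem:info},
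\[
I(\theta;\widehat\pi)\le\frac n3\sum_a\nu_a\E\theta_a^2\le\frac16\,\E|\theta|_x^2.
\]
Let $Z=\widehat\pi$ if the run succeeds, and let $Z$ be a new symbol otherwise. Then $I(\theta;Z)\le I(\theta;\widehat\pi)+\log2$. Define
\[
\theta^+=\begin{cases}\E[\theta\mid Z]&\text{if the run succeeds},\\ \theta&\text{if it fails.}\end{cases}
\]
This is the conditional mean of $\theta$ given the pair $(Z,\theta\mathbf 1_{\rm fail})$, so it is an $x$-prior. It satisfies
\begin{equation}\label{eq:step1}
\E h(\theta^+)\ge\E[\ip{\widehat\pi}\theta\mathbf 1_{\rm success}]+\E[h(\theta)\mathbf 1_{\rm fail}]\ge\E h(\theta)-2\eps.
\end{equation}
Given $\theta$, the run fails with probability at most $1/8$. Lemma~\ref{lem:info} thus gives
\begin{equation}\label{eq:step2}
\E|\theta^+|_x^2\le2I(\theta;Z)+\tfrac18\E|\theta|_x^2\le\tfrac12\E|\theta|_x^2+2.
\end{equation}

Start with the prior $\theta^{(0)}$ of Lemma~\ref{lem:dual}, and apply the map $\theta\mapsto\theta^+$ to its law $k=\lceil\log_2(4n)\rceil$ times. Since $|\theta^{(0)}|_x^2\le4n$, inequality \eqref{eq:step2} gives $\E|\theta^{(k)}|_x^2\le5$. Then \eqref{eq:small} with $m=4n$ gives $\E h(\theta^{(k)})\le18\eps$. By \eqref{eq:step1},
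\[
U(x)\le2\,\E h(\theta^{(0)})\le(4k+36)\eps.
\]
The first claim follows from \eqref{eq:reduce}.

\emph{The case $n\ge K\log K$.} Put $x_a=\lceil2n\nu_a+\log(8K)\rceil$. Since $\E e^{N_a}\le e^{(e-1)n\nu_a}$, the event $\mathcal E=\{N_a\le x_a\text{ for all }a\}$ has probability at least $7/8$. Take $Q=\beta^{3x}$ and let $b=\E h(Q)$. Generate each reward of action $a$ by reading one of its $3x_a$ signs, chosen uniformly with replacement.

Condition on the internal randomness, the actions and the positions read. These are independent of the signs and determine $\mathcal E$. On $\mathcal E$, enlarge the set of positions read to exactly $x_a$ for each action. The output is a function of the signs at these positions. The conditional mean of $Q$ given these signs has the law of $\beta^x/3$. Therefore
\[
\E[\ip{\widehat\pi}Q\mid\mathcal E]\le\tfrac13\,\E h(\beta^x).
\]
Next, group the signs of each action into triples. Given its majority sign $s$, the sum of a triple has mean $3s/2$. So the conditional mean of $Q$ given all majority signs has the law of $\beta^x/2$, and Jensen's inequality gives $\E h(\beta^x)\le2b$.

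Given $Q$ and $\mathcal E$, the regret exceeds $\eps$ with probability at most $1/7$. It never exceeds $\osc(Q)$, which has mean $2b$. Since $Q$ is independent of $\mathcal E$, we obtain $b\le\frac23b+\eps+\frac27b$, that is, $b\le21\eps$. Lemma~\ref{lem:binom} gives $U(3x)\le C\eps$. As $\sum_a3x_a\le Cn$, the second claim follows from \eqref{eq:reduce}.
\end{proof}

\section{Proofs of Section~\ref{sec:seq}}

\subsection{Proof of Theorem~\ref{th:seq}}\label{app:seq}
\begin{proof}
We use Appendix~\ref{app:tools} with $n=\nseq(\eps,\delta)$. Proposition~\ref{prop:compare} and Lemma~\ref{lem:two} give
\[
\Gamma(32\eps,\delta)\le n\big(1+2(\log N)/L\big).
\]
It remains to prove the bound with $\sqrt{K/L}$.

Let $\theta$ be an $x$-prior with $x\ge m\mu$, and put $\bar\theta=\E[\theta\mid\widehat\pi]$. Correctness gives
\[
\E h(\theta)\le\E\ip{\widehat\pi}\theta+2\eps+\tfrac18\E\osc(\theta),
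\]
and $\E\ip{\widehat\pi}\theta=\E\ip{\widehat\pi}{\bar\theta}\le\E h(\bar\theta)$. By \eqref{eq:small} and Lemma~\ref{lem:info},
\begin{equation}\label{eq:master}
\E h(\theta)-\tfrac18\E\osc(\theta)\le6\eps+12\eps\sqrt{\frac{2n\,I(\theta;\widehat\pi)}{Lm}}.
\end{equation}

\emph{The case $n\le\sqrt{KL}$.} Take $m=n^2/L$, $x=m\mu$ and the prior of Lemma~\ref{lem:dual}. The left side of \eqref{eq:master} is at least $U(x)/4$. Since $|\theta_a|\le1$, Lemma~\ref{lem:info} gives $I(\theta;\widehat\pi)\le n/3$, so the right side is at most $16\eps$. By \eqref{eq:reduce},
\[
\Gamma(C\eps,\delta)\le n+n^2/L\le n\big(1+\sqrt{K/L}\big).
\]

\emph{The case $n>\sqrt{KL}$.} Take $m=n\sqrt{K/L}>K$, $x_a=\lceil m\mu_a\rceil$ and $\theta=\beta^x$. By symmetry, the left side of \eqref{eq:master} equals $\frac34\E h(\beta^x)$. Since $x_a\ge m/(2K)$, Lemmas~\ref{lem:info} and~\ref{lem:binom} give $I(\theta;\widehat\pi)\le2nK/(3m)$. So the right side is at most $20\eps$. Lemma~\ref{lem:binom} now gives $U(x)\le C\eps$, and by \eqref{eq:reduce},
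\[
\Gamma(C\eps,\delta)\le n+m+K\le n\big(1+2\sqrt{K/L}\big).
\]
The statement about $\none$ follows from Theorem~\ref{th:upper}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:elim}}\label{app:elim}
\begin{proof}
\emph{Evaluating one cluster.} Fix a block $j$ and $\eta\in(0,1]$. A paired sample $R(a)-R(a_0)$ has mean $\Delta_a=Q(a)-Q(a_0)$, variance at most $2$ and second moment at most $4$. Let $Y_k(a)$ be the positive part of the average of $2^k$ fresh paired samples. Then
\begin{equation}\label{eq:level}
\E\big(Y_k(a)-(\Delta_a)_+\big)^2\le2\cdot2^{-k}.
\end{equation}
Let $m_k$ be the average of $\E Y_k(a)$ over the block, and set
\[
k_1=\lceil\log_2\eta^{-2}\rceil,\qquad P=2^{k_1},\qquad k_0=\max\{0,k_1-\lfloor\log_2d\rfloor\},\qquad r=k_1-k_0.
\]
By \eqref{eq:level}, $(m_{k_1}-V_j)^2\le2/P$. We estimate the terms of $m_{k_1}=m_{k_0}+\sum_{k_0<k\le k_1}(m_k-m_{k-1})$ independently and without bias.
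\begin{itemize}
\item If $k_0=0$, average $Y_0(a)$ over $P$ independent uniform actions of the block. If $k_0>0$, average $Y_{k_0}(a)$ over all $d$ actions. In both cases the variance is at most $4/P$ and the cost is at most $2P$ pairs.
\item For $k_0<k\le k_1$, average $Y_k(a)-Y_{k-1}(a)$ over $r2^{k_1-k}$ independent uniform actions. By \eqref{eq:level}, each term has second moment at most $12\cdot2^{-k}$. So the variance is at most $12/(rP)$, and the cost is at most $2rP$ pairs.
\end{itemize}
The sum estimates $V_j$ with mean squared error at most $18\eta^2$. It is thus within $9\eta$ with probability at least $3/4$. Rescale $\eta$ and take the median of independent copies. This estimates $V_j$ to within $\eta$, with probability at least $1-\delta'$, from at most
\[
C\eta^{-2}\log^2\big(2\min\{d,1/\eta\}\big)\log(e/\delta')
\]
samples.

\emph{Eliminating clusters.} In round $s=1,2,\dots$, estimate $V_j$ for each surviving cluster with $\eta_s=0.9^s\eps/40$ and $\delta_s=2^{-s}\delta/8$. Keep the half with the largest estimates, rounding up, and stop when one cluster remains.

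Suppose that the best surviving value drops by more than $2\eta_s$ in round $s$. Then either the estimate of the best cluster is inaccurate, or the estimates of all retained clusters are. By Markov's inequality, this has probability at most $\delta_s+2\delta_s$. So with probability at least $1-\delta/2$, the total drop is at most $2\sum_s\eta_s<\eps/2$. At most $4M2^{-s}$ clusters enter round $s$, so all rounds together cost at most
\[
\frac{CM}{\eps^2}\sum_{s\ge1}1.62^{-s}(\Lambda+s)^2(L+s)\le\frac{CML\Lambda^2}{\eps^2}.
\]
The last cluster has $2^d$ policies and $S\le2$. By Theorem~\ref{th:upper} and Proposition~\ref{prop:compare}, another $C(d+L)/\eps^2$ samples find an $\eps/2$-optimal policy in it with probability at least $1-\delta/2$. This proves the bound on $\nseq$.

\emph{Fixed designs.} Take a correct fixed design with budget $n$. Some block receives at most $n/M$ samples in expectation. Put $\gamma=8\eps\le1/2$. Use rewards in $\{-1,1\}$, with $Q(a)=\gamma s_a$ on this block for independent fair signs $s_a$, and $Q(a)=0$ elsewhere. Read the output as guessing $s_a=1$ exactly when $\widehat\pi(a)>0$. The regret is $\gamma$ times the fraction of wrong guesses. By correctness, this fraction has mean at most $\eps/\gamma+\delta\le1/4$.

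On the other hand, by \eqref{eq:kl}, two bandits that differ only in $s_a$ give laws with KL divergence at most $\frac{16}3\gamma^2\E N_a$. By the inequalities of Pinsker and Jensen, the mean fraction of wrong guesses is at least
\[
\frac12\bigg(1-\sqrt{\frac{8\gamma^2n}{3Md}}\bigg).
\]
Hence $n\ge3Md/(32\gamma^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}
\begin{proof}
Write $G=G(K,N,\delta)$ and put $M=\lfloor(G-1)/4\rfloor$.

If $M=0$, then $G<5$. Take two distinct point masses as target policies. Theorem~\ref{th:upper} and Proposition~\ref{prop:compare} give $\nseq(\eps,\delta)\le CL/\eps^2$. Since $|\cdot|_{1/\mu}\ge\|\cdot\|_1$ for every behavior policy $\mu$, we have $\rho_{4A\eps}\ge2-8A\eps\ge1$. Lemma~\ref{lem:two} then gives $\nfix(A\eps,\delta)\ge cL/(A\eps)^2$, which proves the claim.

If $M\ge1$, then $G\le9M$. Put $d=M\lceil L\rceil\le2ML$. The set $\Pi^{M,d}$ has $Md+1\le K/8+1\le K$ actions and at most $M2^d\le4^d\le N$ policies. For $\eps_0=1/(16A)$, Proposition~\ref{prop:elim} gives
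\[
\nfix(A\eps_0,\delta)\ge cMd,\qquad\nseq(\eps_0,\delta)\le C_A\,d,
\]
where $C_A$ depends only on $A$. This proves the claim for $\eps=\eps_0$. For smaller $\eps$, put $\tau=\eps/\eps_0$ and replace each policy $\pi$ by $\tau\pi+(1-\tau)\pi_\emptyset$, where $\pi_\emptyset$ is the point mass at $a_0$. Every regret is multiplied by $\tau$, so the same two bounds hold at the accuracies $A\eps$ and $\eps$.
\end{proof}

\end{document}
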